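# On the Symmetrized KL Upper Bound for Molecular Communications with Ligand-Receptors: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the capacity upper bound of Aminian, Farahnak Ghazani, Mirmohseni, Nasiri Kenari and Fekri for the Binomial Channel (BIC) under peak and average constraints. Their proof relies on a two-point optimization imported from the Poisson channel. We replace it with one pointwise inequality, and obtain their covariance formula and their closed-form capacity bound for every nondecreasing concave binding probability with values in $(0,1)$. The original theorem also asserts that the closed form equals the maximum of the symmetrized Kullback-Leibler (KL) divergence. For ligand-receptors with positive environment noise, we show that this equality is false, although the capacity bound stands. In that setting, we express the true maximum under a prescribed mean concentration as a maximum over one real variable.

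## I. Introduction

In molecular communication (MC) with ligand-receptors, the transmitter selects a concentration and the receiver counts its bound receptors. If the receptors act independently, the count is binomial, and the link is a BIC [1]. Bounds on the capacity of the unconstrained BIC are given in [2]. In MC, one must also account for environment noise and for limits on the peak and average concentrations.

In [3], capacity is bounded by the symmetrized KL divergence between the joint input-output distribution and the product of its marginals. This quantity is the sum of the mutual information and the lautum information of [4]. For the Poisson channel, it is written in [3] as a covariance and then maximized. In [5, Theorem 1] and its conference version [6], the method is applied to the BIC. In [7], it is applied to Gaussian channels with signal-dependent noise. In [8], the maximization is shown to be nonconcave in general, and an iterative algorithm is tested on a quantized BIC.

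The only earlier argument we know for the BIC bound is that of [5], [6]. It expands the divergence term by term, asserts that a binary input is optimal, and takes the optimal binary input from the Poisson analysis in [3]. We show that the bound can be proved without identifying an optimal input.

The paper makes two contributions.

- **Short Proof of the Upper Bound:** We prove the covariance formula and the closed-form capacity bound of [5], with the same constants, for every nondecreasing concave binding probability with values in $(0,1)$ (Theorem 1). The reduction to binary inputs and the two-point optimization are both replaced by the single line (9). The only outside facts used are Jensen's inequality and the nonnegativity of the KL divergence.
- **Corrected Value of the Maximum:** The statement in [5] also equates the closed form with the largest symmetrized KL divergence. For ligand-receptors with positive noise, this clause is false, so we prove it with "$\le$" in place of "$=$". We then determine the true maximum in that setting (Theorem 2). Theorem 1 does not depend on Theorem 2.

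Several ingredients are not new. The cancellation behind the covariance formula is the one used in [3], [5], and the bound on the mean binding probability also appears in [5]. Estimating a covariance through ranges goes back to Grüss [9], and versions that use the means are studied in [10]. Inequality (9) is an elementary estimate of this kind. The change of measure used for Theorem 2 is a form of the standard size-biasing device.

Logarithms are natural. Section II describes the channel, and Section III states the results. Section IV gives numerical examples, and Section V concludes. The proofs are in Appendices A and B.

## II. Point-to-Point System Model

The receiver has $N\ge1$ receptors. The input is a concentration $X\ge0$, and the environment adds a concentration $\lambda\ge 0$. Given $X=x$, each receptor binds with probability $p(x)=f(x+\lambda)$, where $f$ is nondecreasing and concave. The number $Y$ of bound receptors has the distribution

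$$
P(y|x)=\binom Ny p(x)^y\,(1-p(x))^{N-y},\qquad y\in\{0,1,\dots,N\}. \tag{1}
$$

For ligand-receptors with association rate $\gamma$ and dissociation rate $\kappa$,

$$
f(z)=\frac{z}{z+K},\qquad K=\frac{\kappa}{\gamma}>0. \tag{2}
$$

The peak and average constraints are $0\le X\le A$ and $\mathbb E[X]\le\alpha A$, where $A>0$ and $0\le\alpha\le1$. We write

$$
\theta(x)=\log\frac{p(x)}{1-p(x)},\qquad a=p(0),\qquad b=p(A),\qquad c=p(\alpha A),
$$

$$
\Delta=\theta(A)-\theta(0)=\log\frac{b(1-a)}{a(1-b)}.
$$

Our $N,A,\alpha,\lambda,f,\Delta$ are denoted by $N',A_s',\alpha_s,A_{ne},f_{p_b},E$ in [5].

We assume that $0<p(x)<1$ on the input alphabet, which is $[0,A]$ when the peak constraint is imposed. This is the condition for the logarithms above to be finite. Under (2), it holds whenever $\lambda>0$.

## III. Point-to-Point Capacity Analysis

Write $D_{\mathsf{sym}}(P\|Q)=D(P\|Q)+D(Q\|P)$, and define

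$$
\mathcal U(X)=D_{\mathsf{sym}}\big(P(x,y)\,\|\,P(x)P(y)\big).
$$

One of the two divergences is $I(X;Y)$ and the other is nonnegative, so $I(X;Y)\le\mathcal U(X)$. Following [5, Theorem 1], we set

$$
C=\sup_{\substack{0\le X\le A\\ \mathbb E[X]=\alpha A}}I(X;Y),\qquad
\mathcal U_{\mathsf{Binomial}}=\sup_{\substack{0\le X\le A\\ \mathbb E[X]=\alpha A}}\mathcal U(X). \tag{3}
$$

### A. Capacity Upper Bound

The next theorem is the bound of [5]. Its proof occupies Appendix A.

**Theorem 1.** *Consider the BIC (1), with $f$ nondecreasing and concave and $0<p(x)<1$ on the input alphabet. Every input distribution satisfies*

$$
I(X;Y)\le\mathcal U(X)=N\,\mathsf{Cov}\big(p(X),\theta(X)\big). \tag{4}
$$

*Under the constraints $0\le X\le A$ and $\mathbb E[X]\le\alpha A$,*

$$
\mathcal U(X)\le B:=N\begin{cases}\dfrac cb\,(b-c)\,\Delta, & c<\dfrac b2,\\[3mm] \dfrac b4\,\Delta, & c\ge\dfrac b2.\end{cases} \tag{5}
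$$

*Consequently, $C\le\mathcal U_{\mathsf{Binomial}}\le B$. The same holds if the average constraint in (3) is relaxed to $\mathbb E[X]\le\alpha A$.*

Here $\mathsf{Cov}(V,W)=\mathbb E[(V-\mathbb E[V])W]$, and the value $+\infty$ is allowed in (4).

Under (2), the only case left out is $\lambda=0$ with $0$ in the input alphabet, and it is trivial. There $\Delta=+\infty$, so (5) carries no information. If $0<\Pr(X=0)<1$, both sides of the identity in (4) equal $+\infty$.

### B. Exact Maximum of the Symmetrized KL Divergence

In [5], the relation between $\mathcal U_{\mathsf{Binomial}}$ and $B$ is stated as an equality. The derivation there uses an input with some mass $q$ at $A$ and mass $1-q$ at $0$, and assigns it the value $Nq(1-q)\,b\,\Delta$. By (4), its value is $Nq(1-q)(b-a)\Delta$. The two differ because the noise makes $a$ positive. The next theorem, proved in Appendix B, supplies the correct maximum.

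**Theorem 2.** *Consider the BIC (1) with the binding function (2), $\lambda>0$ and $0<\alpha\le1$. Put $m=\alpha A$ and $s=\lambda+K$. Then*

$$
\mathcal U_{\mathsf{Binomial}}=\max_{m\le t\le A}\psi(t),\qquad
\psi(t)=\frac{NK}{s}\cdot\frac{m(t-m)}{t(t+s)}\,\log\Big(1+\frac t\lambda\Big). \tag{6}
$$

*If $t$ is a maximizer, then the input that equals $t$ with probability $m/t$, and $0$ otherwise, is optimal. For $\alpha\ge\frac12$,*

$$
\mathcal U_{\mathsf{Binomial}}=N\alpha(1-\alpha)(b-a)\Delta. \tag{7}
$$

*For every $0<\alpha\le1$, we have $\mathcal U_{\mathsf{Binomial}}<B$.*

## IV. Numerical Results

Both examples below use the binding function (2).

### A. Gap between the Closed Form and the Maximum

Let $\alpha=\frac12$. Concavity gives $c\ge(a+b)/2>b/2$, so $B=Nb\Delta/4$. By (7),

$$
\frac{B}{\mathcal U_{\mathsf{Binomial}}}=\frac{b}{b-a}=\Big(1+\frac\lambda A\Big)\Big(1+\frac\lambda K\Big).
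$$

Thus (7) improves the capacity bound by a factor that grows without limit as the noise increases. Table I uses the values $A=80$ nM and $K=250$ nM from [5].

**Table I.** Capacity upper bounds in nats per receptor for $\alpha=\frac12$.

| $\lambda$ (nM) | $B/N$ | $\mathcal U_{\mathsf{Binomial}}/N$ | Ratio |
|---|---|---|---|
| 5 | 0.1797 | 0.1658 | 1.08 |
| 20 | 0.1150 | 0.0852 | 1.35 |
| 80 | 0.0676 | 0.0256 | 2.64 |
| 250 | 0.0395 | 0.0048 | 8.25 |

### B. Location of the Optimal Level

For small $\alpha$, the input supported on $\{0,A\}$ need not maximize $\mathcal U$. Take $N=K=\lambda=1$, $A=15$ and $\alpha=1/15$. Then

$$
\psi(7)=\frac17\log2>\frac{28}{255}\log2=\psi(15).
$$

Hence the endpoint optimality found for the Poisson channel in [3] does not carry over to a saturating receptor.

## V. Conclusion

We derived the symmetrized KL capacity bound for the BIC from a covariance identity, one pointwise inequality and Jensen's inequality. For ligand-receptors with positive noise, we also showed that the closed form strictly exceeds the maximum it was stated to equal. Under a prescribed mean, that maximum is attained by an on-off input whose on-level may lie below the peak.

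## References

[1] A. Einolghozati, M. Sardari, and F. Fekri, "Design and analysis of wireless communication systems using diffusion-based molecular communication among bacteria," *IEEE Trans. Wireless Commun.*, vol. 12, no. 12, pp. 6096–6105, 2013.

[2] I. Zieder, A. Favano, L. Barletta, and A. Dytso, "Binomial channel: On the capacity-achieving distribution and bounds on the capacity," arXiv:2401.12818, 2024.

[3] G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion-based molecular communication networks over LTI-Poisson channels," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 1, no. 2, pp. 188–201, 2015.

[4] D. P. Palomar and S. Verdú, "Lautum information," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, pp. 964–975, 2008.

[5] G. Aminian, M. Farahnak Ghazani, M. Mirmohseni, M. Nasiri Kenari, and F. Fekri, "On the capacity of point-to-point and multiple-access molecular communications with ligand-receptors," arXiv:1509.05877, 2015.

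[6] G. Aminian, M. Mirmohseni, M. Nasiri Kenari, and F. Fekri, "On the capacity of level and type modulation in molecular communication with ligand receptors," in *Proc. IEEE ISIT*, 2015, arXiv:1504.04322.

[7] H. Ghourchian, G. Aminian, A. Gohari, M. Mirmohseni, and M. Nasiri-Kenari, "On the capacity of a class of signal-dependent noise channels," arXiv:1702.03590, 2017.

[8] H. Chen, G. Aminian, and Y. Bu, "An algorithm for computing the capacity of symmetrized KL information for discrete channels," arXiv:2407.13436, 2024.

[9] G. Grüss, "Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^b f(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^b f(x)\,dx\int_a^b g(x)\,dx$," *Math. Z.*, vol. 39, pp. 215–226, 1935.

[10] M. Egozcue, L. Fuentes García, W.-K. Wong, and R. Zitikis, "Grüss-type bounds for the covariance of transformed random variables," *J. Inequal. Appl.*, Art. ID 619423, 2010.

## Appendix A: Proof of Theorem 1

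Let $\mu=\mathbb E[p(X)]$. Let $Q$ be the distribution of $Y$, which is positive on $\{0,\dots,N\}$, and put $h(y)=\log\big(\binom Ny/Q(y)\big)$. By (1),

$$
\log\frac{P(y|x)}{Q(y)}=y\,\theta(x)+N\log(1-p(x))+h(y).
$$

Multiply by $P(y|x)-Q(y)$ and sum over $y$. The two distributions have total mass one and means $Np(x)$ and $N\mu$, so

$$
D_{\mathsf{sym}}\big(P(\cdot|x)\,\|\,Q\big)=N\,(p(x)-\mu)\,\theta(x)+\sum_y\big[P(y|x)-Q(y)\big]h(y). \tag{8}
$$

Averaged over the input, the left side becomes $\mathcal U(X)$ and the last sum vanishes. This proves (4).

Now impose the constraints, and put $L=\theta(X)-\theta(0)$. Monotonicity gives $0\le L\le\Delta$, $p(X)\le b$ and $\mu\le b$. Therefore

$$
\big(p(X)-\mu\big)L\;\le\;\Big(1-\frac\mu b\Big)p(X)\,L\;\le\;\Big(1-\frac\mu b\Big)p(X)\,\Delta. \tag{9}
$$

Subtracting a constant from $\theta$ does not change the covariance in (4). Taking expectations in (9) thus gives

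$$
\mathcal U(X)\le N\Delta\,\mu\Big(1-\frac\mu b\Big).
$$

By Jensen's inequality, $\mu\le p(\mathbb E[X])\le c$. The parabola $\mu(1-\mu/b)$ increases up to $\mu=b/2$, where it takes its largest value $b/4$. This gives both cases of (5). Taking suprema over the inputs gives $C\le\mathcal U_{\mathsf{Binomial}}\le B$. ∎

## Appendix B: Proof of Theorem 2

For $x\ge0$, let

$$
u(x)=\frac{x}{x+s},\qquad \ell(x)=\log\Big(1+\frac x\lambda\Big),\qquad r(x)=\int_0^1\frac{dv}{\lambda+vx}.
$$

The function $\ell$ is concave, and $r$ is convex because its integrand is convex in $x$. Also $\ell(x)=x\,r(x)$, which gives $\ell=u\cdot(\ell+sr)$. By (2), we have $p=a+(K/s)u$ and $\theta=\theta(0)+\ell$. Hence (4) reads

$$
\mathcal U(X)=\frac{NK}{s}\,\mathsf{Cov}\big(u(X),\ell(X)\big).
$$

*Upper bound in (6).* Let $0\le X\le A$ and $\mathbb E[X]=m>0$. Put $w=\mathbb E[u(X)]\in(0,1)$, and define a new probability distribution by

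$$
\widetilde{\mathbb E}[g(X)]=\frac{\mathbb E[u(X)g(X)]}{w}.
$$

Its mean $t=\widetilde{\mathbb E}[X]$ lies in $(0,A]$ and satisfies $w(t+s)=\mathbb E[u(X)(X+s)]=m$. The function $(1-w)\ell-wsr$ is concave. Using $\ell=u\cdot(\ell+sr)$ and then Jensen's inequality, we obtain

$$
\begin{aligned}
\mathsf{Cov}\big(u(X),\ell(X)\big)
&=w\,\widetilde{\mathbb E}[\ell(X)]-w^2\,\widetilde{\mathbb E}[\ell(X)+s\,r(X)]\\
&=w\,\widetilde{\mathbb E}\big[(1-w)\ell(X)-ws\,r(X)\big]\\
&\le w\Big(1-w-\frac{ws}{t}\Big)\ell(t)\\
&=\frac{m}{t+s}\Big(1-\frac mt\Big)\ell(t).
\end{aligned}
$$

Thus $\mathcal U(X)\le\psi(t)$. Since $\mathcal U(X)\ge0$ and $\ell(t)>0$, this also forces $t\ge m$.

*Attainment.* For $t\in[m,A]$, let $X$ equal $t$ with probability $m/t$ and $0$ otherwise. This input has mean $m$, and (4) gives

$$
\mathcal U(X)=N\,\frac mt\Big(1-\frac mt\Big)\big(p(t)-a\big)\,\ell(t)=\psi(t). \tag{10}
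$$

Since $\psi$ is continuous on $[m,A]$, this proves (6) and the optimality of the stated input.

*The case $\alpha\ge\frac12$.* Here $m/t\ge\frac12$ on $[m,A]$. The three nonnegative factors $\frac mt(1-\frac mt)$, $p(t)-a$ and $\ell(t)$ in (10) are then nondecreasing in $t$. The maximum is at $t=A$, which gives (7).

*Strict inequality.* Let $X$ be an optimal input. If $X=A$ almost surely, then $\mathcal U(X)=0<B$. Otherwise, in the notation of Appendix A, we have $\mu<b$, and $L<\Delta$ with positive probability. Since $p(X)\ge a>0$, the second inequality in (9) is strict on that event. Hence $\mathcal U_{\mathsf{Binomial}}=\mathcal U(X)<B$. ∎
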